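\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\A}{\mathbf{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{as}{Assumption}

\title{\textbf{\large The minimal error of Kaczmarz methods with momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
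Minimal error momentum selects two parameters of a Kaczmarz method so that the next iterate is closest to the solution. We ask how small the $\mathcal L_2$-error becomes if all parameters of all steps are optimized together, with momentum of arbitrary depth. We treat least-norm solutions and methods which evaluate one gradient per sketch and have deterministic parameters. For Gaussian sketches of any block size, and for every matrix and every right-hand side, we determine the optimal exponential rate up to a factor of three. It is the value of a convex problem for subharmonic functions in the plane, and it takes the place which Green's function has for Krylov methods. The constant becomes sharp if the singular values are fixed and their multiplicities grow faster than the block size. The method which attains the rate needs the singular values and uses a long recurrence. For bounded condition number, a fixed number of steps and Gaussian blocks proportional to the rank, we show that no adaptive parameter rule does better in high dimension. As an application, for singular values $j^{-\alpha}$, $j\le r$, the optimal number of one-dimensional Gaussian sketches per digit is $r^{\max\{1,\alpha\}+o(1)}$. For singular values $e^{-\alpha j}$ it is $\exp((9\alpha r^2)^{1/3}(1+o(1)))$, which is less than any power of the condition number.
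\end{abstract}

\section{Introduction}

Let $\A x=b$ be a consistent system with $\A\in\RR^{m\times n}$ and $b\neq0$, and let $\hat x$ solve
\begin{align}\label{eqn:problem}
\min \tfrac12\|x\|_2^2\qquad\text{s.t. }\A x=b .
\end{align}
Methods of Kaczmarz type draw independent sketching matrices $S_0,S_1,\dots$ from a distribution $\mathcal D$ and access the system through
\[
f_S(x)=\tfrac12\|S^T(\A x-b)\|_2^2,\qquad \nabla f_S(x)=\A^TSS^T(\A x-b).
\]
We call an iteration a \emph{momentum method} if it has the form
\begin{align}\label{eqn:method}
x_0=0,\qquad x_t=-\sum_{j<t}w_{tj}\nabla f_{S_j}(x_j),\qquad t=1,\dots,k,
\end{align}
with real coefficients $w_{tj}$. This covers relaxation, heavy ball and Nesterov momentum, minibatches, averaging and restarts, with arbitrary schedules.

For the heavy ball update, Lorenz and Winkler~\cite{LW23} choose the step size and the momentum parameter by minimizing the error of the next iterate, or an upper bound for it. They do so for general strongly convex objectives. Their motivation is an accelerated rate for the $\mathcal L_2$-error, but the contraction factor they obtain is that of the method without momentum. This leaves open how much momentum can achieve on a given system. To find out, we apply their principle to all coefficients at once and study the \emph{minimal error}
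\begin{align}\label{eqn:Ek}
\cE_k=\inf_{(w_{tj})}\ \frac{\EE[\|x_k-\hat x\|_2^2]}{\|\hat x\|_2^2}.
\end{align}
The infimum is taken over deterministic coefficients, which may depend on $\A$, $b$, $\hat x$ and $k$. It is a nonconvex problem in $k(k+1)/2$ variables.

Without sketching, \eqref{eqn:Ek} is a problem of polynomial approximation. If the spectrum of $\A^T\A$ fills a compact set, the rate is given by the Green's function of its complement~\cite{ENV85,DTT98}. This classical theory explains the square root of the condition number as well as the effect of gaps and clusters. We develop its counterpart for sketched methods.

\subsection{Contribution and outline}

Let $\lambda_1>\dots>\lambda_s$ be the distinct positive eigenvalues of $\A^T\A$, with multiplicities $n_1,\dots,n_s$. Put $r=\sum_in_i$ and $\kappa=\lambda_1/\lambda_s$. Let $\cG$ be the cone of subharmonic functions $G\colon\CC\to[0,\infty)$ for which $G(0)>0$ and
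\[
\deg G:=\limsup_{|\zeta|\to\infty}\frac{G(\zeta)}{\log|\zeta|^2}<\infty .
\]
For weights $\nu\in(0,\infty)^s$ we define
\begin{align}\label{eqn:cost}
\cC_\lambda(G)=\frac{\lambda^2}{\pi}\int_\CC\frac{G(\zeta)}{|\zeta-\lambda|^4}\dd^2\zeta,\qquad
\cC(G,\nu)=\sum_{i=1}^s\nu_i\,\cC_{\lambda_i}(G)
\end{align}
and
\begin{align}\label{eqn:Theta}
\Theta(\nu)=\inf_{G\in\cG}\frac{\max\{\deg G,\ \cC(G,\nu)\}}{G(0)} .
\end{align}
Our main result is that $\Theta$ is the number of steps which an optimal method needs to reduce the squared error by the factor $e$, up to a factor of three. For Gaussian sketches with $q$ columns, put $\nu_i=n_i/q$ and $\Pi=\kappa qr(k+1)$. Then, with absolute constants $c,C>0$, for all $\A$, $b$, $q$ and $k\ge3$,
\begin{align}\label{eqn:main}
c\,\Pi^{-3}\exp\Big(-\frac{k+1}{\Theta(\nu)}\Big)\ \le\ \cE_k\ \le\ C\,\Pi^{9}\exp\Big(-\frac{k-2}{3\,\Theta(\nu)}\Big).
\end{align}
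One should think of $G$ as $\log^+|p|^2$ for a multiple $p$ of the residual polynomial. A deterministic method pays for the degree of $p$. A sketched method also pays $\cC(G,\nu)$, which measures how far $p$ stays small in the complex plane around the eigenvalues.

The lower bound is proved in Section~\ref{sec:lower}. It rests on Schur's inequality for rank-one perturbations of the coefficient matrix. In Section~\ref{sec:upper} we turn any $G\in\cG$ into a method, by way of a triangular model for which Schur's inequality loses essentially nothing. Both bounds hold under second moment conditions on the sketches. In particular, the upper bound applies to single row sketching of any matrix, with suitable weights, and the two bounds match for a class of circulant matrices. We also find the sharp constant for Gaussian sketches in the limit of large multiplicities.

Section~\ref{sec:adaptive} concerns coefficients which depend on the sketches, as those of~\cite{LW23} do. For bounded $\kappa$, fixed $k$ and Gaussian blocks proportional to $r$, we show that such a rule cannot beat $\cE_k$ as $r\to\infty$. Some restriction is necessary here: for $q=1$, a rule which may combine $r$ stored gradients freely finds $\hat x$ exactly. In Section~\ref{sec:examples} we evaluate $\Theta$ for polynomially and for geometrically decaying singular values.

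The results extend to objectives $\frac12x^TQx$ with momentum in the dual variable, by passing to $\A Q^{-1/2}$. We make no claim for nonquadratic objectives or for methods which evaluate several gradients with one sketch.

\subsection{Related work}

The randomized Kaczmarz method needs $O(\|\A\|_F^2/\lambda_s)$ steps per digit~\cite{SV09}, and sketching matrices were introduced in~\cite{GR15}. Momentum of Nesterov type improves this bound~\cite{LW16,GHRS18,TNL23}. For Gaussian rows it gives $O(\sqrt{r\|\A\|_F^2/\lambda_s})$~\cite{JKKNS18}. Heavy ball momentum accelerates the expected iterates~\cite{LR20} and, with large batches, the $\mathcal L_2$-error~\cite{BCW22}; see also~\cite{GD26}. Its minimal error version for problem~\eqref{eqn:problem} is due to~\cite{ZHSX24}. Spectra which consist of several bands are exploited in~\cite{KMSSVY22}, at a cost which is exponential in the number of bands. Lower bounds are known for particular families such as the heavy ball method~\cite{KNJK18,MMNK26}, and in the worst case for methods which use exact matrix-vector products~\cite{DEM26}. We are not aware of a result which identifies the best sketched rate for each given spectrum.

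Closest to our approach is the work of Yarotsky and Velikanov~\cite{YV25} and Yarotsky~\cite{Y25}. They analyze stationary stochastic gradient methods with memory. In~\cite{Y25}, such methods are described by contours in the complex plane, and contours with a corner are shown to accelerate convergence for power law spectra. The idea of designing a stochastic method by a contour comes from there, and the test function in the upper bound of Theorem~\ref{thm:examples}(i) is a corner in this sense. New here are the lower bound for all time-dependent methods, the variational problem, and the matching construction for arbitrary spectra, which uses contours with many components. Recursions like~\eqref{eqn:volterra} below are standard, see e.g.~\cite{PP21}. The operator in Lemma~\ref{lem:model} is a shift on a Hardy space of a multiply connected domain, as studied in~\cite{AD76}; we give a self-contained treatment.

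\section{Notation and Preliminaries}

\subsection{Notation}

We write $H=\A^T\A$ and $H_S=\A^TSS^T\A$, so that $\nabla f_S(x)=H_S(x-\hat x)$. The orthogonal projection onto the eigenspace of $\lambda_i$ is $P_i$. The errors $e_t=x_t-\hat x$ lie in the range of $\A^T$. For weights $\nu$ we put $\nu_{\min}=\min_i\nu_i$ and $|\nu|=\sum_i\nu_i$. The vector of ones is $\one$. For a strictly lower triangular matrix $W$ we set
\[
T_W(\lambda)=\lambda W(I+\lambda W)^{-1}=I-(I+\lambda W)^{-1}.
\]
Neither $\cE_k$ nor $\Theta$ changes if $\A$ and $b$ are scaled, so we may assume $\lambda_1=1$ when convenient.

\subsection{The stochastic reformulation}

Throughout, $\EE[\|S\|_2^4]<\infty$ and $\EE[SS^T]=I$, so that $\EE[H_S]=H$. Any positive definite $M=\EE[SS^T]$ can be reduced to this case by passing to $M^{1/2}\A$, $M^{1/2}b$ and $M^{-1/2}S$. The first of the following assumptions is used for the lower bound and the second for the upper bound.

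\begin{as}\label{as:lower}
There is $\nu^-\in(0,\infty)^s$ such that for all $i$ and all $v\in\RR^n$,
\[
\EE[\|P_i(H_S-H)v\|_2^2]\ge\nu_i^-\lambda_i\|\A v\|_2^2 .
\]
\end{as}

\begin{as}\label{as:upper}
There is $\nu^+\in(0,\infty)^s$ such that for all $i$ and all $v\in\RR^n$,
\[
\EE[\|P_i(H_S-H)v\|_2^2]\le\nu_i^+\lambda_i\|\A v\|_2^2 .
\]
\end{as}

\begin{ex}\label{ex:sketches}\mbox{}
\begin{enumerate}[(i)]
\item \textbf{Gaussian sketching.} Let $S\in\RR^{m\times q}$ have independent $N(0,1/q)$ entries. The formula for Gaussian fourth moments gives
\[
\EE[\|P_i(H_S-H)v\|_2^2]=\tfrac1q\big(n_i\lambda_i\|\A v\|_2^2+\lambda_i^2\|P_iv\|_2^2\big).
\]
Since $\lambda_i\|P_iv\|_2^2\le\|\A v\|_2^2$, both assumptions hold for every matrix, with $\nu^-_i=n_i/q$ and $\nu_i^+=(n_i+1)/q$.

\item \textbf{Single row sketching.} With probability $\omega_j>0$, let $S$ be $\omega_j^{-1/2}$ times the $j$-th unit vector. If $a_j$ are the rows of $\A$, then
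\[
\EE[\|P_i(H_S-H)v\|_2^2]=\sum_j\frac{\|P_ia_j\|_2^2}{\omega_j}\langle a_j,v\rangle^2-\lambda_i^2\|P_iv\|_2^2 .
\]
Hence Assumption~\ref{as:upper} holds with $\nu_i^+=\max_j\|P_ia_j\|_2^2/(\omega_j\lambda_i)$. Assumption~\ref{as:lower} holds with the corresponding minimum minus one, provided that this number is positive. If $\A$ is circulant and $\omega_j=1/m$, then $\|P_ia_j\|_2$ does not depend on $j$, and we get $\nu_i^+=n_i$ and $\nu_i^-=n_i-1$. If moreover $m$ is odd and the row sums vanish, all $n_i$ are even, so that $\nu^+\le2\nu^-$ as in (i).
\end{enumerate}
\end{ex}

\subsection{Subharmonic functions}

We use the maximum principle and the three circles theorem, by which $\max_{|\zeta-\zeta_0|=\rho}G(\zeta)$ is increasing and convex in $\log\rho$; see~\cite{Ran95}. For $G\in\cG$ the latter gives
\begin{align}\label{eqn:growth}
G(\zeta)\le\max_{|z|=1}G(z)+\deg G\cdot\log^+|\zeta|^2 .
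\end{align}
For a polynomial $p$ of degree $d\ge1$, let $G_p=\log^+|p|^2$, so that $\deg G_p=d$. We define a measure $\mu_p$ of mass $d$ on the curve $\{|p|=1\}$ by
\[
\int g\dd\mu_p=\int_{|z|=1}\ \sum_{\zeta:\,p(\zeta)=z}g(\zeta)\ \frac{|\mathrm dz|}{2\pi},
\]
where roots are counted with multiplicity.

\begin{lem}\label{lem:cost}
Let $\lambda>0$.
\begin{enumerate}[(i)]
\item Every $G\in\cG$ satisfies $G(\zeta)\le\cC_\lambda(G)\,|\zeta/\lambda-1|^2$. In particular, $\Theta(\nu)\ge|\nu|$.
\item If $p$ is a nonconstant polynomial with $|p(\lambda)|<1$, then
\[
\cC_\lambda(G_p)=\int\frac{\lambda^2}{|\zeta-\lambda|^2}\dd\mu_p(\zeta).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) In the variable $\xi=\lambda/(\lambda-\zeta)$, the function $G$ is subharmonic on $\CC\setminus\{0\}$ and $\cC_\lambda(G)=\frac1\pi\int G\dd^2\xi$. Apply the sub-mean value inequality on the open disc with center $\xi$ and radius $|\xi|$. The case $\zeta=\lambda$ follows by the maximum principle, and the bound on $\Theta$ by taking $\zeta=0$.

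(ii) The function $G_p$ is the mean of $\log|p-z|^2$ over $|z|=1$, hence $\Delta G_p=4\pi\mu_p$. For $U=\lambda^2|\zeta-\lambda|^{-2}$ we have $\Delta U=4\lambda^2|\zeta-\lambda|^{-4}$. As $G_p$ vanishes near $\lambda$ and grows logarithmically, Green's formula gives $\int G_p\,\Delta U=\int U\,\Delta G_p$.
\end{proof}

By (ii), $G_p$ has finite cost for $p=2\prod_i(1-\zeta/\lambda_i)$, so $\Theta(\nu)$ is finite. We also need the following one-dimensional case of the Ohsawa--Takegoshi extension theorem.

\begin{thm}[\cite{OT87,Ohs88}]\label{thm:OT}
There is an absolute constant $C_0$ such that for every subharmonic $G$ on $\CC$ with $G(0)>-\infty$ there is an entire function $F$ with $F(0)=e^{G(0)/2}$ and
\[
\int_\CC|F|^2e^{-G}\,(1+|\zeta|^2)^{-2}\dd^2\zeta\le C_0 .
\]
\end{thm}

\section{A lower bound for all momentum methods}\label{sec:lower}

The next lemma links the Frobenius norm of a nilpotent matrix to the cost~\eqref{eqn:cost}.

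\begin{lem}\label{lem:schur}
Let $T\in\RR^{d\times d}$ be nilpotent, $u,v\in\RR^d$ and $\lambda>0$. With $\xi=\lambda/(\lambda-\zeta)$, the function $p(\zeta)=u^T(\xi I-T)^{-1}v$ is a polynomial and
\[
\cC_\lambda(\log^+|p|^2)\le\|T\|_F^2+\|u\|_2^2\|v\|_2^2 .
\]
\end{lem}

\begin{proof}
We have $p(\zeta)=\sum_{l<d}(1-\zeta/\lambda)^{l+1}u^TT^lv$, so $p(\lambda)=0$, and we may assume that $p$ is not constant. For $|z|=1$,
\[
\det(\xi I-T-\bar zvu^T)=\xi^d\,(1-\bar zp(\zeta)).
\]
Thus every root $\zeta$ of $p-z$ yields an eigenvalue $\xi$ of $T+\bar zvu^T$ of the same multiplicity. By Schur's inequality, the sum of the squared moduli of the eigenvalues is at most the squared Frobenius norm. Hence
\[
\sum_{\zeta:\,p(\zeta)=z}\frac{\lambda^2}{|\zeta-\lambda|^2}\le\|T+\bar zvu^T\|_F^2 .
\]
We average over $z$. The mixed term on the right disappears, and the left-hand side becomes the cost by Lemma~\ref{lem:cost}(ii).
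\end{proof}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as:lower} hold and write $\nu=\nu^-$. Then for every $b\ne0$ in the range of $\A$ and every $k\ge1$,
\[
\cE_k\ \ge\ \frac{\exp\big(-(k+1)/\Theta(\nu)\big)}{4\kappa\,(k+1)\big(1+\kappa\sqrt{k/\nu_{\min}}\big)^2}.
\]
\end{thm}

\begin{proof}
Let $W=(w_{tj})_{0\le t,j\le k}$ be the strictly lower triangular matrix of coefficients. Put
\[
\rho(\zeta)=(I+\zeta W)^{-1}\one,\qquad\eta_j=(H_{S_j}-H)e_j,\qquad L_t=\EE[\|\A e_t\|_2^2].
\]
Applying $P_i$ to $e_t=e_0-\sum_{j<t}w_{tj}(He_j+\eta_j)$ and solving the triangular system gives
\begin{align}\label{eqn:solution}
P_ie_t=\rho_t(\lambda_i)P_ie_0-\frac1{\lambda_i}\sum_{j<t}T_W(\lambda_i)_{tj}\,P_i\eta_j .
\end{align}
The $\eta_j$ are martingale differences, so the terms on the right are orthogonal in $\mathcal L_2$. Scale $b$ so that $L_0=1$. Then the numbers $\beta_i=\lambda_i\|P_ie_0\|_2^2$ sum to one, and Assumption~\ref{as:lower} yields
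\begin{align}\label{eqn:volterra}
L_t\ \ge\ \sum_i\beta_i\,\rho_t(\lambda_i)^2+\sum_i\nu_i\sum_{j<t}T_W(\lambda_i)_{tj}^2\,L_j .
\end{align}
All $L_t$ are positive. Indeed, at the first $t$ with $L_t=0$, row $t$ of each $T_W(\lambda_i)$ would vanish. Then $\rho_t(\lambda_i)=1$, which contradicts~\eqref{eqn:volterra}.

We now measure each step in units of its own error. Let $\Lambda=\operatorname{diag}(\sqrt{L_t})$ and
\[
T_i=\Lambda^{-1}T_W(\lambda_i)\Lambda,\qquad v(\zeta)=\Lambda^{-1}\rho(\zeta),
\]
and let $u_i^T$ be the last row of $T_i$. Dividing~\eqref{eqn:volterra} by $L_t$, and summing over $t$ for the first and the last inequality, we obtain
\begin{align}\label{eqn:budget}
\sum_i\nu_i\|T_i\|_F^2\le k,\qquad\sum_i\nu_i\|u_i\|_2^2\le1,\qquad\sum_i\beta_i\|v(\lambda_i)\|_2^2\le k+1 .
\end{align}
In particular, $\|v(\lambda_l)\|_2^2\le k+1$ for some $l$. Since $v(\lambda_i)=\big(I+(\lambda_l/\lambda_i-1)T_i\big)v(\lambda_l)$, it follows for all $i$ that
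\[
\|v(\lambda_i)\|_2\le\tfrac12M,\qquad M:=2\sqrt{k+1}\,\big(1+\kappa\sqrt{k/\nu_{\min}}\big).
\]

Consider the polynomial $p=v_k/M$. It has degree at most $k$, and it satisfies $|p(\lambda_i)|\le\frac12$ and $p(0)^2=1/(M^2L_k)$. With $\xi=\lambda_i/(\lambda_i-\zeta)$ we have $I+\zeta W=(I+\lambda_iW)(I-T_W(\lambda_i)/\xi)$. Therefore $v(\zeta)=v(\lambda_i)+T_i(\xi I-T_i)^{-1}v(\lambda_i)$, and
\[
2\big(p(\zeta)-p(\lambda_i)\big)=u_i^T(\xi I-T_i)^{-1}\,\frac{2v(\lambda_i)}{M}.
\]
Wherever $|p|\ge1$, the left-hand side has modulus at least $|p|$. So Lemma~\ref{lem:schur} shows that $G=\log^+|p|^2$ satisfies $\cC_{\lambda_i}(G)\le\|T_i\|_F^2+\|u_i\|_2^2$. By~\eqref{eqn:budget} we get $\cC(G,\nu)\le k+1$, and clearly $\deg G\le k$. The definition of $\Theta$ now gives $G(0)\le(k+1)/\Theta(\nu)$, that is,
\[
L_k\ge M^{-2}\exp\big(-(k+1)/\Theta(\nu)\big).
\]
It remains to note that $\EE[\|e_k\|_2^2]\ge L_k/\lambda_1$ and $\|\hat x\|_2^2\le1/\lambda_s$.
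\end{proof}

\section{An optimal momentum method}\label{sec:upper}

In this section we suppose that Assumption~\ref{as:upper} holds, and we write $\nu=\nu^+$ and normalize $\lambda_1=1$. The letter $C$ denotes absolute constants. Starting from $G\in\cG$, we construct a polynomial, then a triangular matrix, and from it the method.

\subsection{Construction of the coefficients}

\begin{lem}\label{lem:poly}
Let $G\in\cG$ with $\cC(G,\nu)\le k$, and put $Q=1+k/\nu_{\min}$. There is a real polynomial $p$ with $p(0)=0$, $|p(\lambda_i)|<1$ for all $i$, and
\[
\deg p<\deg G+2,\qquad\cC(G_p,\nu)\le\cC(G,\nu)+1,\qquad p'(0)^2\ge\frac{e^{G(0)}}{C(1+|\nu|)^3\kappa^6Q^6}.
\]
\end{lem}

\begin{proof}
Averaging $G(\zeta)$ and $G(\bar\zeta)$ preserves $G(0)$ and the cost and does not increase the degree. So let $G$ be symmetric, and take $F$ from Theorem~\ref{thm:OT}. Replacing $F$ by the mean of $F(\zeta)$ and $\overline{F(\bar\zeta)}$, we may assume that its coefficients are real. By~\eqref{eqn:growth}, the function $|F|^2(1+|\zeta|^2)^{-\deg G-2}$ is integrable. Hence $F$ is a polynomial of degree less than $\deg G+1$. We put $p=\zeta F/M$, with $M$ to be chosen.

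By Lemma~\ref{lem:cost}(i), $G\le1$ on the disc with center $\lambda_i$ and radius $\lambda_i/\sqrt Q$. This disc lies in $\{|\zeta|\le2\}$. The sub-mean value inequality for $|F|^2$ thus gives $|\zeta F|^2\le C\kappa^2Q$ on the concentric disc $D_i$ of half the radius. So if $M^2>C\kappa^2Q$, then $|p|<1$ and $G_p=0$ on $D_i$. Outside of $D_i$ we use
\[
\frac{\lambda_i^2}{|\zeta-\lambda_i|^4}\le\frac{C\kappa^2Q^2}{(1+|\zeta|^2)^2},\qquad
G_p\le G+3\Big(\frac{|\zeta|^2|F|^2e^{-G}}{M^2}\Big)^{1/3},
\]
where the second bound comes from $\log^+y\le3y^{1/3}$. Since $|\zeta|(1+|\zeta|^2)^{-2}$ is integrable, H\"older's inequality and Theorem~\ref{thm:OT} yield
\[
\cC_{\lambda_i}(G_p)\le\cC_{\lambda_i}(G)+C\kappa^2Q^2M^{-2/3}.
\]
The claim follows by taking $M^2=C(1+|\nu|)^3\kappa^6Q^6$ with $C$ large enough.
\end{proof}

The following lemma is a converse of Lemma~\ref{lem:schur}. The point is that a single matrix serves for all $\lambda$.

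\begin{lem}\label{lem:model}
Let $p$ be a real polynomial of degree $d\ge1$ with $p(0)=0$. There is a real strictly lower triangular matrix $V=(V_{tj})_{0\le t,j\le d}$ such that $V_{d0}=-p'(0)/d$ and
\[
\|T_V(\lambda)\|_F^2\le\cC_\lambda(G_p)\qquad\text{for all }\lambda>0\text{ with }|p(\lambda)|<1 .
\]
\end{lem}

\begin{proof}
For $t\in\mathbb Z$, let $\cR_t$ be the real vector space of rational functions with real coefficients which have no finite pole in $\{|p|\ge1\}$ and are $O(|\zeta|^t)$ at infinity. Let $\cH_t$ be its closure in $L^2(\mu_p)$. Inner products of such functions are real, because $\mu_p$ is invariant under conjugation.

\emph{Step 1: an orthonormal system.} For $g\in\cR_{-1}$, the sum of $g$ over the roots of $p-z$ is holomorphic in $|z|\ge1$ and vanishes at infinity. Hence $\int g\dd\mu_p=0$, that is, $1\perp\cH_{-1}$. As $\cR_0=\cR_{-1}+\RR$, the space $\cH_{-1}$ has codimension one in $\cH_0$. Multiplication by $\zeta$ is bounded and invertible on $L^2(\mu_p)$ and maps $\cH_t$ onto $\cH_{t+1}$. So each $\cH_t\ominus\cH_{t-1}$ is spanned by a unit vector $\pi_t$. Multiplication by $p$ is unitary and maps $\cH_t$ onto $\cH_{t+d}$. We can therefore arrange that
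\[
\pi_0=d^{-1/2},\qquad\pi_{t+d}=p\,\pi_t\quad(t\in\mathbb Z).
\]

\emph{Step 2: the system is evenly spread.} For $|z|=1$, let $\zeta_1,\dots,\zeta_d$ be the roots of $p-z$, and let $U(z)=(\pi_t(\zeta_j))_{1\le j,t\le d}$. The Fourier coefficients of the entries of $U(z)^*U(z)$ are the numbers
\[
\langle p^l\pi_t,\pi_u\rangle=\langle\pi_{t+ld},\pi_u\rangle=\delta_{l0}\delta_{tu},\qquad l\in\mathbb Z,\ 1\le t,u\le d .
\]
Thus the square matrix $U(z)$ is unitary for almost every $z$. Its rows have norm one, which means that
\begin{align}\label{eqn:spread}
\sum_{t=1}^d|\pi_t|^2=1\qquad\mu_p\text{-almost everywhere}.
\end{align}

\emph{Step 3: the matrix.} For $g\in\cR_0$ put $[g]=(\langle g\pi_t,\pi_j\rangle)_{0\le t,j\le d}$. Multiplication by $g$ leaves every $\cH_t$ invariant, and $[g]$ represents its action on $\cH_d/\cH_{-1}$. Hence $[gh]=[g][h]$, and $[g]$ is strictly lower triangular for $g\in\cR_{-1}$. Let $V=[-1/\zeta]$. If $|p(\lambda)|<1$, then $I+\lambda V=[(\zeta-\lambda)/\zeta]$ has the inverse $[\zeta/(\zeta-\lambda)]$, so $T_V(\lambda)=[\lambda/(\lambda-\zeta)]$. Row $0$ of this matrix vanishes. Bessel's inequality, \eqref{eqn:spread} and Lemma~\ref{lem:cost}(ii) give
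\[
\|T_V(\lambda)\|_F^2\le\sum_{t=1}^d\int\frac{\lambda^2|\pi_t|^2}{|\zeta-\lambda|^2}\dd\mu_p=\cC_\lambda(G_p).
\]
Finally, the roots of $p-z$ satisfy $\sum_j1/\zeta_j=p'(0)/z$. Hence
\[
V_{d0}=-\frac1d\int\frac{p(\zeta)}{\zeta}\dd\mu_p=-\frac{p'(0)}{d}.\qedhere
\]
\end{proof}

\subsection{The method and its convergence}

In Algorithm~\ref{alg:opt}, column $0$ of $V$ normalizes the iterates. Every other column determines the use of one averaged gradient and the number of sketches spent on it.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input:} weights $\nu$ and a strictly lower triangular $V=(V_{tj})_{0\le t,j\le d}$ with $V_{t0}\ne0$ for $t\ge1$
\State \textbf{Initialization:} $y_1=0$
\For{$j=1,\dots,d-1$}
\State $B_j=\max\big\{1,\ \big\lceil\sum_i\nu_i\sum_tT_V(\lambda_i)_{tj}^2\big\rceil\big\}$
\State let $g_j$ be the mean of $\nabla f_S(y_j)$ over $B_j$ new independent sketches
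\State $y_{j+1}=-V_{j+1,0}^{-1}\sum_{l=1}^{j}V_{j+1,l}V_{l0}\,g_l$
\EndFor
\State \textbf{Output:} $y_d$
\end{algorithmic}
\caption{Kaczmarz method with optimal momentum}
\label{alg:opt}
\end{algorithm}

This is a momentum method~\eqref{eqn:method} in which the iterate $y_j$ is repeated $B_j$ times.

\begin{lem}\label{lem:alg}
Let $J=\sum_i\nu_i\|T_V(\lambda_i)\|_F^2$. Algorithm~\ref{alg:opt} uses at most $d-1+J$ sketches, and
\[
\EE[\|y_d-\hat x\|_2^2]\le\frac{J}{\nu_{\min}\lambda_s^2V_{d0}^2}\,\|\hat x\|_2^2 .
\]
\end{lem}

\begin{proof}
The number of sketches is $\sum_jB_j\le d-1+J$. Let $z_t=V_{t0}(y_t-\hat x)$, let $\hat H_j$ be the mean of $H_S$ over batch $j$, and put $\eta_j=(\hat H_j-H)z_j$. Then $z_t=V_{t0}e_0-\sum_{1\le j<t}V_{tj}(Hz_j+\eta_j)$. As in~\eqref{eqn:solution}, this gives
\[
\lambda_iP_iz_t=T_V(\lambda_i)_{t0}\,P_ie_0-\sum_{1\le j<t}T_V(\lambda_i)_{tj}\,P_i\eta_j .
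\]
With $L_t=\EE[\|\A z_t\|_2^2]$, Assumption~\ref{as:upper} yields $\EE[\|P_i\eta_j\|_2^2]\le\nu_i\lambda_iL_j/B_j$. We use orthogonality and sum over $i$ and $t$. By the choice of $B_j$,
\[
\sum_{t=1}^dL_t\le\sum_i\frac{\|P_ie_0\|_2^2}{\lambda_i}\|T_V(\lambda_i)\|_F^2+\sum_{j=1}^{d-1}L_j .
\]
Hence $L_d\le J\|\hat x\|_2^2/(\nu_{\min}\lambda_s)$, and the claim follows from $\lambda_s\|z_d\|_2^2\le\|\A z_d\|_2^2$.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:upper} hold with $\nu=\nu^+$. Let $G\in\cG$ and let $k\ge\deg G+\cC(G,\nu)+2$. Then there is a momentum method with $k$ steps such that, for all $b$ in the range of $\A$,
\[
\EE[\|x_k-\hat x\|_2^2]\le C\Big(\kappa\,(k+1)(1+|\nu|)(1+\nu_{\min}^{-1})\Big)^9e^{-G(0)}\,\|\hat x\|_2^2 .
\]
Its coefficients depend only on $G$, $k$, $\nu$ and the $\lambda_i$, and it stores fewer than $\deg G+1$ averaged gradients.
\end{thm}

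\begin{proof}
Take $p$ from Lemma~\ref{lem:poly} and $V$ from Lemma~\ref{lem:model}. Then $d-1<\deg G+1$ and $J\le\cC(G,\nu)+1$. So Algorithm~\ref{alg:opt} needs at most $k$ sketches, and any further ones are ignored. If some $V_{t0}$ with $1\le t<d$ vanish, we replace them by small nonzero numbers. This does not affect the other columns of $T_V$, hence not the $B_j$, and it changes $J$ by arbitrarily little. Since $d\le k$ and $J<k$, Lemma~\ref{lem:alg} bounds the relative error by $k^3\kappa^2/(\nu_{\min}\,p'(0)^2)$. Now insert the bound for $p'(0)^2$.
\end{proof}

Let $K(\varepsilon)$ be the least $k$ with $\cE_k\le\varepsilon$.

\begin{cor}\label{cor:main}
Let Assumptions~\ref{as:lower} and~\ref{as:upper} hold with $\nu^+\le2\nu^-$. This is the case for Gaussian sketching of any matrix, and for uniform row sampling of circulant matrices of odd order with zero row sums. Then for every $b\neq0$ in the range of $\A$,
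\[
\Theta(\nu^-)\ \le\ \liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\ \le\ 3\,\Theta(\nu^-).
\]
For Gaussian sketching, the bounds~\eqref{eqn:main} hold.
\end{cor}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For $G\in\cG$ we have
\[
\deg G+\cC(G,\nu^+)\le3\max\{\deg G,\cC(G,\nu^-)\}.
\]
Take a near minimizer in~\eqref{eqn:Theta} and scale it so that the left-hand side equals $k-2$. Then $G(0)\ge(k-2)/(3\Theta(\nu^-))-1$, and Theorem~\ref{thm:upper} applies. In the Gaussian case, $1/\nu^\pm_{\min}\le q$ and $|\nu^+|\le2r$.
\end{proof}

For small blocks the degree can be dropped from~\eqref{eqn:Theta}. Let
\[
\Theta^\circ(\A)=\inf_{G\in\cG}\frac{1}{G(0)}\sum_in_i\,\cC_{\lambda_i}(G).
\]
This is the largest $\theta$ for which the sub-mean value inequality
\[
\theta\,G(0)\le\frac1\pi\int_\CC G(\zeta)\operatorname{tr}\big(H^2|\zeta I-H|^{-4}\big)\dd^2\zeta
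\]
holds for all $G\in\cG$.

\begin{cor}\label{cor:sharp}
Consider Gaussian sketching with $q$ columns.
\begin{enumerate}[(i)]
\item If $q\le\sum_in_i\lambda_i^2/\lambda_1^2$, in particular if $q=1$, then
\[
\Theta^\circ(\A)\le q\,\Theta(\nu^-)\le20\,\Theta^\circ(\A).
\]
\item For the matrices $\A\otimes I_N$ with $\A$ fixed, $N\to\infty$ and $q=o(N)$, the lower and the upper limit of $qK(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ both equal $(1+o(1))\,N\,\Theta^\circ(\A)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The first inequality is clear for every $q$. For the second, let $\lambda_1=1$, $G\in\cG$ and $\gamma=\min_i\cC_{\lambda_i}(G)/\lambda_i^2$, which we may assume to be finite. Then
\[
\gamma\le\gamma\sum_i\nu_i^-\lambda_i^2\le\cC(G,\nu^-).
\]
By Lemma~\ref{lem:cost}(i), $G\le25\gamma$ on $|\zeta|=4$. There the function $G_1=20\gamma\log^+|\zeta/2|^2$ is larger. So the function which equals $\max\{G,G_1\}$ for $|\zeta|<4$ and $G_1$ elsewhere lies in $\cG$. It has degree $20\gamma$ and the value $G(0)$ at the origin. By Lemma~\ref{lem:cost}(ii), $\cC_{\lambda_i}(G_1)=20\gamma\lambda_i^2/(4-\lambda_i^2)$, so its cost is at most $8\,\cC(G,\nu^-)$.

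(ii) Here $q\,\Theta(\nu^-)\ge N\Theta^\circ(\A)$, which gives the lower bound. For each fixed $G$ of finite cost,
\[
q\,\big(\deg G+\cC(G,\nu^+)\big)=(1+o(1))\,N\sum_in_i\,\cC_{\lambda_i}(G).
\]
Apply Theorem~\ref{thm:upper} to multiples of a near minimizer for $\Theta^\circ(\A)$.
\end{proof}

\begin{rem}
In (ii), for fixed $q$ and up to any fixed relative loss in the rate, the method stores $O(\log(N/\varepsilon))$ vectors, with a constant that depends on $\A$ and on the loss. In general the number of stored vectors can be large. We do not know whether the optimal rate can always be attained with short recurrences.
\end{rem}

\section{Adaptive parameters}\label{sec:adaptive}

For problem~\eqref{eqn:problem}, both methods of~\cite{LW23} have the form~\eqref{eqn:method} with coefficients that depend on the sketches. The same is true for their variants with longer memory. The next theorem covers all such rules, even those which know $\hat x$ and all future sketches. We write $x_k(W)$ for the iterate with coefficient matrix $W$.

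\begin{thm}\label{thm:adaptive}
Fix $k\ge1$, $\kappa_0\ge1$ and $\delta\in(0,1]$. Consider a sequence of consistent systems with $b\ne0$, $\kappa\le\kappa_0$ and $r\to\infty$, and Gaussian sketches with $\delta\le q/r\le1/\delta$. Then
\[
\sup_W\left|\frac{\|x_k(W)-\hat x\|_2^2}{\EE[\|x_k(W)-\hat x\|_2^2]}-1\right|\longrightarrow0\qquad\text{in probability}.
\]
Consequently, with probability tending to one, every rule for the coefficients satisfies $\|x_k-\hat x\|_2^2\ge(1-o(1))\,\cE_k\|\hat x\|_2^2$.
\end{thm}

\begin{proof}
Let $\lambda_1=1$ and $\|\hat x\|_2=1$. By the singular value decomposition, we may assume that $\A$ is an invertible $r\times r$ matrix. For $X=\{j_1<\dots<j_l\}\subset\{0,\dots,k-1\}$ let $h_X=H_{S_{j_l}}\cdots H_{S_{j_1}}e_0$, with $h_\emptyset=e_0$. Then $e_k=\sum_Xc_Xh_X$, where the vector $c=(c_X)$ depends only on $W$. So $\|e_k\|_2^2=c^T\Gamma c$ with the Gram matrix $\Gamma$ of the $2^k$ vectors $h_X$.

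Let $u,v$ be deterministic linear combinations of the $h_X$ with $X\subset\{0,\dots,j-1\}$. By Example~\ref{ex:sketches}(i),
\begin{align*}
\EE[\|u+H_{S_j}v\|_2^2]&\ge\EE[\|u+Hv\|_2^2]+\frac{\operatorname{tr}H}{q}\,\EE[\|\A v\|_2^2]\\
&\ge\gamma\,\big(\EE[\|u\|_2^2]+\EE[\|v\|_2^2]\big),
\end{align*}
where $\gamma>0$ depends only on $\kappa_0$ and $\delta$. By induction, $\EE[\Gamma]\succeq\gamma^kI$.

Each $S_j$ occurs at most four times in an entry of $\Gamma$. Each occurrence contributes to the gradient a matrix of rank one and of norm at most $\prod_l(1+\|S_l\|_2)^4$. All moments of $\|S_l\|_2$ stay bounded, because $r/q\le1/\delta$. So the Gaussian Poincar\'e inequality shows that the entries of $\Gamma$ have variance $O(1/q)$. Hence $\|\Gamma-\EE[\Gamma]\|_2\to0$ in probability, and $c^T\Gamma c/c^T\EE[\Gamma]c\to1$ uniformly in $c\ne0$.
\end{proof}

For example, take $\A\otimes I_N$ and $q=\lceil\eta N\rceil$ with fixed $\A$ and $\eta>0$. Theorems~\ref{thm:lower} and~\ref{thm:adaptive} show that for each fixed $k$, with probability tending to one as $N\to\infty$, every adaptive rule has
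\[
\frac{\|x_k-\hat x\|_2^2}{\|\hat x\|_2^2}\ge\frac{c}{(k+1)^2}\exp\Big(-\frac{(k+1)\,q}{N\,\Theta^\circ(\A)}\Big),
\]
where $c>0$ depends only on $\kappa$ and $\eta$. The exponent per column of the sketches is the one which deterministic coefficients attain in Corollary~\ref{cor:sharp}(ii).

\section{Polynomial and geometric decay}\label{sec:examples}

We apply the results to the two standard models of mildly and severely ill-posed problems. For singular values $e^{-\alpha j}$, $j\le r$, the bounds for the Kaczmarz method and for Nesterov momentum are of order $e^{2\alpha r}$ and $\sqrt r\,e^{\alpha r}$. Optimal momentum turns out to be far better.

\begin{thm}\label{thm:examples}
Fix $\alpha>0$. Let $\A$ have simple nonzero singular values $\sigma_1>\dots>\sigma_r$, and consider Gaussian sketching with $q=1$, so that $\nu^-=\one$. As $r\to\infty$:
\begin{enumerate}[(i)]
\item If $\sigma_j=j^{-\alpha}$, then $\Theta(\one)=r^{\max\{1,\alpha\}+o(1)}$.
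\item If $\sigma_j=e^{-\alpha j}$, then $\log\Theta(\one)=(1+o(1))\,(9\alpha r^2)^{1/3}$.
\end{enumerate}
\end{thm}

\begin{proof}
The constants $c,C$ do not depend on $r$, $j$ or $G$. For the lower bounds we normalize $G\in\cG$ by $\max\{\deg G,\cC(G,\one)\}=1$. Lemma~\ref{lem:cost}(i) then gives
\begin{align}\label{eqn:pointwise}
G(\zeta)\le|\zeta/\lambda_j-1|^2\qquad\text{for all }j,
\end{align}
and we have to bound $G(0)$ from above.

\emph{(i), upper bound.} Fix $\gamma\in(\frac12,1)$ and a small $c_0>0$. With the principal branch of the power, let
\[
G(\zeta)=\log^+\big|1+c_0(\lambda_r/2-\zeta)^\gamma\big|^2 .
\]
This function is continuous. Near the cut it is the maximum of its continuations from the two sides, and it vanishes at the branch point. So $G\in\cG$, with $\deg G=\gamma$ and $G(0)\ge c\lambda_r^\gamma$. On the discs $|\zeta/\lambda_j-1|\le c$, the number $w=(\lambda_r/2-\zeta)^\gamma$ is bounded and satisfies $\operatorname{Re}w\le-c|w|$. Hence $G$ vanishes there if $c_0$ is small. Together with $G(\zeta)\le C(\lambda_r+|\zeta|)^\gamma$, this gives $\cC_{\lambda_j}(G)\le C\lambda_j^\gamma$. Thus $\Theta\le C\sum_j(r/j)^{2\alpha\gamma}$, and we let $\gamma\to\frac12$.

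\emph{(i), lower bound.} Since $\Theta\ge r$, we may assume $\alpha>1$. Fix $\gamma\in(0,\frac12)$ and put
\[
\Psi(\zeta)=\lambda_r^\gamma+\operatorname{Re}\big((\lambda_r-\zeta)^\gamma\big).
\]
This function is positive, H\"older continuous with exponent $\gamma$, and harmonic off $[\lambda_r,\infty)$, and $\Psi(\zeta)\ge c|\zeta|^\gamma$. As $G$ grows logarithmically, $\tau=\sup G/\Psi$ is attained at some point $x$. By the maximum principle, $x\in[\lambda_r,\infty)$. We claim that $\tau\le C$.

Let $j_0$ be a large constant. If $x\ge j_0^{-2\alpha}$, the claim follows from~\eqref{eqn:growth} and~\eqref{eqn:pointwise}. Otherwise $x\in[\lambda_{j+1},\lambda_j]$ for some $j\ge j_0$. Put $\Delta=\lambda_j-\lambda_{j+1}$, which is of order $\lambda_j/j$ and exceeds $\lambda_j^2$. Then
\[
G\le\lambda_j^2\ \text{ on }|\zeta-\lambda_j|=\lambda_j^2,\qquad
G\le(1+Cj^{-\gamma})\,\tau\Psi(x)\ \text{ on }|\zeta-\lambda_j|=2\Delta .
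\]
With $\vartheta=\log2/\log(2\Delta/\lambda_j^2)\ge c/\log j$, the three circles theorem gives
\[
\tau\Psi(x)=G(x)\le\vartheta\lambda_j^2+(1-\vartheta)(1+Cj^{-\gamma})\,\tau\Psi(x).
\]
For large $j_0$ we have $Cj^{-\gamma}\le\vartheta/2$. So $\tau\Psi(x)\le2\lambda_j^2$, and the claim follows. Hence $G(0)\le C\lambda_r^\gamma$ and $\Theta\ge cr^{2\alpha\gamma}$. Again we let $\gamma\to\frac12$.

\emph{(ii), a common test function.} Write $\lambda_j=e^{-hj}$ with $h=2\alpha$. Fix $a>0$ with $\theta:=9h/(2a^3)\ne1$. For a large integer $j_0$ and all $j\ge1$ put
\[
\phi_j=a(j+j_0)^{2/3},\qquad\beta_j=e^{-\phi_j},\qquad D_j=\{\zeta:|\zeta/\lambda_j-1|^2\le\beta_j\}.
\]
In what follows, $o(1)$ refers to $j_0\to\infty$ and is uniform in $j$ and $r$. In terms of $t=(l-j)(j+j_0)^{-1/3}\ge0$, the difference $\phi_l-\phi_j$ converges locally uniformly to $2at/3$ and is at least $c\min\{t,t^{2/3}\}$. Dominated convergence of Riemann sums therefore yields
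\begin{align}\label{eqn:tails}
\sum_{l>j}\beta_l=o(1)\,\phi_j\beta_j,\qquad\sum_{l>j}2h(l-j)\beta_l=(\theta+o(1))\,\phi_j\beta_j .
\end{align}
Moreover, $\beta_l\le e^{h(j-l)/2}\beta_j$ for $l\le j$. On $\partial D_j$ we have
\begin{align}\label{eqn:logs}
\log|1-\zeta/\lambda_l|^2=\begin{cases}O(e^{-h(j-l)}),&l<j,\\-\phi_j,&l=j,\\2h(l-j)+O(1),&l>j.\end{cases}
\end{align}
Both bounds use the function $\Psi(\zeta)=\sum_{l\le r}\beta_l\log|1-\zeta/\lambda_l|^2$.

\emph{(ii), upper bound.} Let $\theta<1$ and $G=\max\{\beta_r+\Psi,0\}$. Then $G(0)=\beta_r$ and $\deg G\le r$. By~\eqref{eqn:tails} and~\eqref{eqn:logs},
\[
\beta_r+\Psi\le(\theta-1+o(1))\,\phi_j\beta_j<0\qquad\text{on }\partial D_j,\quad j\le r,
\]
once $j_0$ is fixed large enough. So $G$ vanishes on $D_j$. With $w=\zeta/\lambda_j$, we have $\log|1-\zeta/\lambda_l|^2\le2|w|e^{-h(j-l)}$ for $l\le j$ and $\log|1-\zeta/\lambda_l|^2\le2hr+2|w|$ for $j<l\le r$. Hence $G\le Cr^2\beta_j(1+|w|)$, and
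\[
\cC_{\lambda_j}(G)\le Cr^2\beta_j\int_{|w-1|^2>\beta_j}\frac{1+|w|}{|w-1|^4}\dd^2w\le Cr^2 .
\]
This shows $\Theta\le Cr^3e^{\phi_r}$.

\emph{(ii), lower bound.} Let $\theta>1$. We compensate for the missing terms $l>r$ by setting
\[
\tilde\Psi(\zeta)=\Psi(\zeta)+\sum_{l>r}\beta_l\Big(\log|1-\zeta/\lambda_r|^2+\phi_r+2h(l-r)\Big).
\]
On $\partial D_j$ with $j\le r$, the bracket equals $2h(l-j)+O(1)$. So \eqref{eqn:tails}, \eqref{eqn:logs} and~\eqref{eqn:pointwise} give
\[
\tilde\Psi=(\theta-1+o(1))\,\phi_j\beta_j\ge\beta_j\ge G\qquad\text{on }\partial D_j,
\]
once $j_0$ is fixed large enough. On $|\zeta|=3\lambda_1$ we have $\tilde\Psi\ge\beta_1$ and $G\le16$. The function $\tilde\Psi$ is harmonic in the domain bounded by these circles, and this domain contains the origin. The maximum principle and~\eqref{eqn:tails} yield
\[
G(0)\le16\beta_1^{-1}\tilde\Psi(0)\le C\phi_r^2e^{-\phi_r}.
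\]
Thus $\Theta\ge c\,\phi_r^{-2}e^{\phi_r}$. Letting $a\to(9\alpha)^{1/3}$ from either side completes the proof.
\end{proof}

For polynomial decay with $\alpha\ge1$, the optimal number of sketches per digit is therefore $\kappa^{1/2+o(1)}$, and the square root cannot be improved by any method~\eqref{eqn:method} with deterministic coefficients. For geometric decay it is $\exp(O((\log\kappa)^{2/3}))$.

\end{document}
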